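# Minimax Rates for Optimization with Doubly Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly stochastic gradient averages over data points and over Monte Carlo draws. Crossing $N$ data points with $M$ draws estimates the gradient at a fixed point with variance $\tau^2/N+\varsigma^2/M+\sigma^2/(NM)$. We show that optimization cannot in general attain this rate, however the samples are reused. For smooth, $\mu$-strongly convex objectives with condition number $\kappa$, the optimal dimension-free error after a burn-in is of order
$$\frac1\mu\Big(\frac{\tau^2}{N}+\frac{\varsigma^2}{M}+\frac{\sqrt\kappa\,\sigma^2}{NM}\Big).$$
For smooth convex objectives, the contribution of $\sigma$ decays as $(NM)^{-2/5}$ rather than $(NM)^{-1/2}$. The lower bounds hold for all randomized first-order algorithms with any number of gradient evaluations, in dimension polynomial in that number. One pass of accelerated SGD attains them. The results extend to any fixed number of noise sources. Under the expected residual condition, the factor $\sqrt\kappa$ moves into the burn-in. For quadratic objectives or convex losses, reuse removes the penalty.

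## 1 Introduction

Objectives in variational inference, randomized smoothing and random-feature learning have the form
$$F(x)=\mathbb E_{\xi}\,\mathbb E_{\eta}\,f(x;\xi,\eta),$$
where $\xi$ is a data point and $\eta$ is a Monte Carlo draw. They are usually minimized by SGD with doubly stochastic gradients, or *doubly SGD* (Dai et al., 2014; Titsias & Lázaro-Gredilla, 2014). Each step takes $b$ data points and $m$ draws. When draws are expensive, they are shared, and the step averages over all $bm$ pairs.

Kim et al. (2024) proved convergence of this method and asked how to divide a budget between $b$ and $m$. Their answer rests on a variance bound of the form
$$\frac{\tau^2}{b}+\frac{\varsigma^2}{m}+\frac{\sigma^2}{bm}.\tag{1}$$
Here $\tau^2$ is the subsampling variance, $\varsigma^2$ is the Monte Carlo variance common to all data points, and $\sigma^2$ is the remainder. The last term is the reward for sharing, since $b+m$ samples reduce it by a factor $bm$.

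We ask whether this reward extends from one step to a whole run. Given $N$ data points and $M$ draws in total, is the best error governed by (1) with $(b,m)=(N,M)$? With a single source of noise, the analogous statement is true: the leading error is $\sigma^2/(\mu N)$, whatever the conditioning.

With two sources, $T$ steps on fresh batches visit only $T$ diagonal blocks of the $N\times M$ array, a fraction $1/T$ of the pairs. Reaching the other pairs requires reuse, as in reshuffling, cross-fitting or empirical risk minimization. Lower bounds that count gradient evaluations cannot tell whether this helps, because they vanish as the number of passes grows. We settle the question with a lower bound that counts only samples.

**Technical Contributions**

- **Theorems 1 and 2.** We determine the optimal rates for strongly convex and convex objectives, for any fixed number of sources and under arbitrary reuse. In the strongly convex case, noise that depends jointly on $j$ sources is amplified by $\kappa^{(j-1)/2}$.
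- **Theorem 3.** Under the expected residual and bounded variance conditions, (1) gives the right asymptotic rate. However, no method can guarantee substantial progress until $NM$ is of order $\sqrt\kappa\,\mathcal L/\mu$.
- **Theorem 4.** For quadratic objectives or convex losses, algorithms that reuse samples attain the rate predicted by (1).

**Practical Insights**

- **How many draws are enough?** After the burn-in, draws stop limiting the worst-case error at $M\asymp N\varsigma^2/\tau^2+\sqrt\kappa\,\sigma^2/\tau^2$. Formula (1) underestimates the second term by a factor $\sqrt\kappa$.
- **What batch shape is optimal?** The final batches should have $b\asymp N/\sqrt\kappa$ and $m\asymp M/\sqrt\kappa$. Using the remaining pairs improves the rate only under assumptions beyond variance bounds.

## 2 Preliminaries

**Notation.** Norms are Euclidean, $x_*$ is a minimizer of $F$, and $F_*=F(x_*)$. The *error* of an output $\hat x$ is $\mathbb EF(\hat x)-F_*$. The number of sources is $q$, and the constants $c,C>0$ depend only on $q$. Sums over $S$ run over the nonempty subsets of $[q]=\{1,\dots,q\}$.

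### 2.1 Doubly Stochastic Gradients

Let $\omega=(\omega_1,\dots,\omega_q)$ have independent coordinates, called *sources*. An *estimator* is a measurable map $g(x;\omega)$ with mean $\nabla F(x)$ for every $x\in\mathbb R^d$. As in Kim et al. (2024), it need not be the gradient of a loss. We receive $N_j$ i.i.d. values of source $j$, and write
$$N_S=\prod_{j\in S}N_j,\qquad N_{\min}=\min_jN_j,\qquad N_\Sigma=\sum_jN_j .$$

The decomposition of Hoeffding (1948) writes $g=\nabla F+\sum_Sg_S$. The term $g_S$ depends only on the sources in $S$ and has mean zero in each of them. A *block* takes $b_j$ values of each source $j$ and averages $g$ over all their combinations. By orthogonality, its variance at a point $x$ independent of the block is
$$\sum_S\frac{\mathbb E\|g_S(x)\|^2}{\prod_{j\in S}b_j}.\tag{2}$$

### 2.2 Technical Assumptions

**Assumption 1.** $F$ is convex and $L$-smooth, and has a minimizer with $\|x_*\|\le R$.

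**Assumption 2.** $F$ is $\mu$-strongly convex and $L$-smooth, and $F(0)-F_*\le\Delta$. We write $\kappa=L/\mu$.

**Assumption 3 (uniform variance).** $\mathbb E\|g_S(x)\|^2\le\sigma_S^2$ for all $S$ and $x$.

**Assumption 4 (ER and BV).** For all $S$ and $x$,
$$\mathbb E\|g_S(x)-g_S(x_*)\|^2\le2\mathcal L_S\,(F(x)-F_*),\qquad \mathbb E\|g_S(x_*)\|^2\le\sigma_S^2 .$$

Assumption 4 applies the expected residual (ER; Gower et al., 2021) and bounded variance (BV) conditions used by Kim et al. to each term. The variance bound for the full array is
$$\nu^2=\sum_S\frac{\sigma_S^2}{N_S}.$$
For $q=2$ we write $(N,M)=(N_1,N_2)$ and $(\tau,\varsigma,\sigma)=(\sigma_{\{1\}},\sigma_{\{2\}},\sigma_{\{1,2\}})$. The quantity $\mathbb E\|g_{\{2\}}\|^2$ is the average covariance between the estimators of two data points, so $\varsigma^2$ plays the role of their correlation term.

### 2.3 Algorithms with Reuse

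**Definition 1.** A *$Q$-query algorithm* sees all sampled values and may randomize. In each of $Q$ adaptive rounds, it chooses $x\in\mathbb R^d$ and one sampled value of each source, and observes $g(x;\omega)$. It then outputs any point. A lower bound holds *under arbitrary reuse* if, for every $Q$, there is a dimension in which every $Q$-query algorithm has at least that error on some instance.

### 2.4 Convergence Guarantee for Accelerated SGD

Let $a_t=(t+1)/(2L)$ and $A_t=t(t+1)/(4L)$. Starting from $z_0=x_0$, accelerated SGD (Lan, 2012) repeats
$$y_t=\frac{A_tx_t+a_tz_t}{A_{t+1}},\qquad z_{t+1}=z_t-a_t\hat g_t,\qquad x_{t+1}=\frac{A_tx_t+a_tz_{t+1}}{A_{t+1}}.$$
In *accelerated doubly SGD*, $\hat g_t$ is the average at $y_t$ over a block of previously unused values.

**Lemma 1.** *Let $F$ be convex and $L$-smooth. Suppose $\hat g_t$ is conditionally unbiased for $\nabla F(y_t)$, with conditional variance at most $v+\lambda(F(y_t)-F_*)$. If $28\lambda T\le L$, then*
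$$\mathbb EF(x_T)-F_*\le\frac{4L\|x_0-x_*\|^2}{T^2}+\frac{Tv}{L}.$$

Bounds of this kind are known (Lan, 2012; Ilandarideva et al., 2023). All proofs, including this one, are in Appendix A.

## 3 Main Results

### 3.1 Minimax Rates

#### 3.1.1 Uniformly Bounded Variance

**Theorem 1.** *Let Assumptions 2 and 3 hold, and define*
$$\mathcal E_{\rm sc}=\frac1\mu\sum_S\frac{\kappa^{(|S|-1)/2}\,\sigma_S^2}{N_S}.$$

*(i) For any integer $J\ge1$ with $N_{\min}\ge CJ\sqrt\kappa$, restarted accelerated doubly SGD has error at most $2^{-J}\Delta+C\mathcal E_{\rm sc}$.*

*(ii) If $\kappa\ge3840$ and $N_{\min}\ge\sqrt\kappa$, the lower bound $c\min\{\Delta,\mathcal E_{\rm sc}\}$ holds under arbitrary reuse. It holds even for the smaller quantity $\frac\mu2\mathbb E\|\hat x-x_*\|^2$.*

**Theorem 2.** *Let Assumptions 1 and 3 hold with $\sigma_{[q]}>0$, and define*
$$\mathcal E_{\rm cvx}=LR^2\min\Big\{1,\ \frac1{N_{\min}^2}+\sum_S\Big(\frac{\sigma_S^2}{L^2R^2N_S}\Big)^{\frac2{|S|+3}}\Big\}.$$
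*Accelerated doubly SGD has error at most $C\mathcal E_{\rm cvx}$. The lower bound $c\,\mathcal E_{\rm cvx}$ holds under arbitrary reuse.*

**Remark 1 (two sources).** For $q=2$, Theorem 1 gives the rate in the abstract. Up to the trivial cap $LR^2$, Theorem 2 gives
$$\frac{LR^2}{\min\{N,M\}^2}+\frac{\tau R}{\sqrt N}+\frac{\varsigma R}{\sqrt M}+\Big(\frac{L\sigma^4R^6}{N^2M^2}\Big)^{1/5}.$$
When $\tau=\varsigma=0$ and $M=N$, a gradient can be estimated at rate $N^{-1}$, but the optimal optimization rate is $N^{-4/5}$.

**Remark 2 (the hard instances).** In the instance for the $\sigma$ term, averaging over either source alone gives exactly $\nabla F(x)$ at every $x$. Thus every data point defines the same convex component, and the full-batch gradient has no Monte Carlo noise. The noise can also be made to have norm at most $\sigma$ surely (Remark 4).

The dimension is polynomial in $Q$ and $N_\Sigma$. For the term $LR^2/N_{\min}^2$, it also depends polynomially on $LR/\sigma_{[q]}$.

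#### 3.1.2 The ER and BV Conditions

**Theorem 3.** *Let Assumptions 2 and 4 hold. For an integer $J\ge1$, define*
$$\Gamma_J=\sum_S\frac{\kappa^{(|S|-1)/2}\,\mathcal L_S\,J^{|S|}}{\mu N_S}.$$

*(i) If $N_{\min}\ge CJ\sqrt\kappa$ and $\Gamma_J\le c$, an anchored variant of accelerated doubly SGD has error at most $2^{-J}\Delta+C\nu^2/\mu$.*

*(ii) If $\kappa\ge3840$, $N_{\min}\ge\sqrt\kappa$ and $\Gamma_1\ge C$, the lower bound $c\Delta$ holds under arbitrary reuse, even when every $\sigma_S$ is zero.*

**Remark 3.** For $q=2$, the interaction noise therefore calls for
$$NM\gtrsim\sqrt\kappa\,\frac{\mathcal L_{\{1,2\}}}{\mu}+\frac{\sigma^2}{\mu\epsilon}$$
to reach error $\epsilon\le c\Delta$. Necessity of the second term is Theorem 4(iii) below. The upper bound loses a factor $\log^2(\Delta/\epsilon)$ on the first term only.

### 3.2 Proof Sketch

The objective hides a chain of about $\sqrt\kappa$ directions. A direction becomes visible only at points that are well aligned with the previous one.

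The estimator adds a noise vector to each direction it reveals. At depth $t$, the coordinates of this vector are indexed by pairs
$$(\text{a set of }t\text{ data points},\ \text{a set of }t\text{ draws}).$$
From the noise left in the query point, the estimator reads which samples were used to construct it. It then extends sets of those samples by the current data point and draw.

Each noise vector has squared norm $O(k)$, while its coordinates sum to order $k^{t/2}$. By Cauchy–Schwarz, any linear combination of answers that is well aligned with the hidden direction must involve at least $k^t$ coordinates. The indices forget the order in which samples were used and how they were paired. The array therefore supplies only
$$\binom Nt\binom Mt\le\Big(\frac{e^2NM}{t^2}\Big)^t$$
of them. Reaching depth $t$ requires $NM\gtrsim kt^2$, whatever the number of queries. Counting $k$ evaluations per level would give only $NM\gtrsim kt$.

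### 3.3 When Reuse Helps

**Theorem 4.** *Let Assumption 3 hold with $\nu>0$.*

*(i) If $F$ is quadratic and satisfies Assumption 1, error $C(LR^2/N_{\min}^2+\nu R)$ is attainable.*

*(ii) Suppose each $g(\cdot\,;\omega)$ is a subgradient of a convex function, and $\|g-\nabla F\|$ has a known finite bound.*

- *Under Assumption 1, error $C\nu R$ is attainable once $N_{\min}\ge C\log(2+LR/\nu)$.*
- *Under Assumption 2, error $2^{-J}\Delta+C\nu^2/\mu$ is attainable once $N_{\min}\ge CJ\log(2\kappa)$.*

*(iii) The lower bounds $c\min\{LR^2,\nu R\}$ and $c\min\{\Delta,\nu^2/\mu\}$ hold under Assumptions 1 and 2, respectively. They hold already for one-dimensional quadratics with additive noise.*

*The numbers of queries in (i) and (ii) do not depend on the dimension.*

With one source, convexity of the individual losses does not change the leading statistical rate. Theorems 2 and 4 show that with two sources it changes the exponent.

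## 4 Discussions

### 4.1 Applications

Randomized smoothing of a convex Lipschitz loss falls under Theorem 4(ii), so draws can be shared across the whole run at the rate predicted by (1). Score-function estimators are generally not subgradients of convex functions. When only variance bounds are known for them, Theorems 1–3 describe the best available guarantee. Triply stochastic gradients (Shi et al., 2021) with crossed batches correspond to $q=3$, where the three-way interaction is amplified by $\kappa$.

### 4.2 Related Works

Bietti & Mairal (2017), Kulunchakov & Mairal (2020) and Kim et al. (2024) give upper bounds on the iterations or evaluations needed for finite sums of expectations. Clémençon et al. (2016) and Vogel et al. (2019) study how to subsample pairs when optimizing $U$-statistics. To our knowledge, optimal dimension-free rates in terms of the sample sizes of crossed sources were not known.

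Our objective modifies the chain of Nemirovski & Yudin (1983), smoothed in the spirit of Guzmán & Nemirovski (2015). It is hidden by a random rotation, as in Woodworth & Srebro (2016). The closest phenomenon appears in distributed optimization. There, Woodworth et al. (2021) show that sequential depth limits the value of parallel samples, with quadratics as an exception. Their protocol forbids certain dependencies between queries, whereas ours forbids none. Arjevani et al. (2023) and Chen et al. (2026) allow samples to be revisited in nonconvex problems, but they count evaluations.

Identifying used samples from an algorithm's outputs is the idea behind fingerprinting lower bounds in adaptive data analysis (Hardt & Ullman, 2014; Steinke & Ullman, 2015). Livni (2022) applies it to mechanisms that must report accurate gradients. Amir et al. (2021) prove related limitations for full-batch methods. We constrain only the final output, and use the counting argument of Section 3.2 to rule out every reuse pattern at once.

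The upper bounds adapt known tools: restarts (Ghadimi & Lan, 2013), anchoring (Frostig et al., 2015) and localization (Feldman et al., 2020).

### 4.3 Conclusions

The variance of a doubly stochastic gradient does not determine how well one can optimize. The interaction noise is amplified by the number of sequential steps, and reuse cannot remove this factor in general.

**Limitations.** Our hard estimator is discontinuous in $x$ and is not the gradient of a loss. We do not know whether the penalty persists for gradients of smooth nonconvex losses. The lower bounds concern query access in high dimension. They treat data as a limited source, so they do not apply to a finite sum that can be swept in full. Finally, we constrain the average correlation between components, whereas Kim et al. constrain every pair.

## A Proofs

### A.1 Auxiliary Lemmas

In the lower bounds, source $j$ is $\omega_j=(i_j,\beta_j)$. The index $i_j$ is uniform on $[n]$, and $\beta_j$ is an independent Bernoulli variable with mean $p=1/(4N_\Sigma)$. With probability at least $3/4$, every sampled $\beta_j$ is zero. Let $\mathsf E_j$ denote averaging over $i_j$.

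**Lemma 2 (centering).** *For $h:[n]^q\to\mathbb R^d$, let $\mathsf Ch=\prod_j\big(I-\frac{\beta_j}{p}\mathsf E_j\big)h$. Then $\mathsf Ch$ has mean zero in each source, equals $h$ when all $\beta_j=0$, and satisfies*
$$\|\mathsf Ch-h\|_{L^2}\le(2/p)^q\max_j\|\mathsf E_jh\|_{L^2}.$$
*The same bound holds in $L^\infty$.*

*Proof.* The factors commute, and averaging the $j$th factor over $\omega_j$ gives $\mathsf E_j-\mathsf E_j=0$. Expanding the product gives $h$ and fewer than $2^q$ other terms. Each is an average of some $\mathsf E_jh$, multiplied by a coefficient of absolute value at most $p^{-q}$. ∎

**Lemma 3 (random rotation).** *Let $U$ be a uniformly random linear isometry from a Euclidean space $E$ into $\mathbb R^d$. A deterministic algorithm chooses $x^1,\dots,x^{Q+1}$ adaptively. After choosing $x^r$, it learns $U^\top x^r$ and $Uv^r$, where $v^r\in E$ is determined by $U^\top x^r$ and the past. Put $V_r=\operatorname{span}(v^1,\dots,v^r)$.*

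*If $0<\theta\le1$ and $d\ge2Q+16(Q+1)\dim E/\theta^2$, then with probability at least $3/4$,*
$$\operatorname{dist}(U^\top x^r,V_{r-1})\le\theta\|x^r\|\qquad\text{for all }r\le Q+1.$$

*Proof.* Let $X_{r-1}=\operatorname{span}(x^1,\dots,x^{r-1})+UV_{r-1}$. Let $o_r$ be the normalized component of $x^r$ orthogonal to $X_{r-1}$, or zero if there is none.

Each observation is a linear constraint on $U$ chosen from the past. Given the past, $U$ is therefore uniform among the isometries satisfying these constraints. This law is invariant under rotations that fix $X_{r-1}$ pointwise. Since $\dim X_{r-1}\le2Q$ and $\|U\|_F^2=\dim E$,
$$\mathbb E\|U^\top o_r\|^2\le\frac{\dim E}{d-2Q}.$$
By Markov's inequality, $\sum_r\|U^\top o_r\|^2\le\theta^2/4$ with probability at least $3/4$.

By induction, $x^r=o+Uv$ with $o\in\operatorname{span}(o_1,\dots,o_r)$ and $v\in V_{r-1}$. The nonzero $o_r$ are orthonormal, so on the above event $\|U^\top o\|\le\frac\theta2\|o\|$. Also $\|x^r\|\ge\|(I-UU^\top)o\|\ge\frac12\|o\|$. Hence $\|U^\top x^r-v\|=\|U^\top o\|\le\theta\|x^r\|$. ∎

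### A.2 The Hard Instance

**Lemma 4.** *Let $T,Q\ge1$ be integers, and let $k\ge1$ and $0<s\le1$, with $s=1$ or $k=1$. Suppose*
$$\prod_{j=1}^q\binom{N_j}{t}<k^t\qquad\text{for all }t\ge T.\tag{3}$$
*In a dimension polynomial in $(Q,T,k,1/s,N_\Sigma)$, every $Q$-query algorithm has an instance with the following properties.*

*(a) $F$ is $10$-smooth and $1/(384T^2)$-strongly convex, $\|x_*\|\le32T^{3/2}$, and $F(0)-F_*\le17T$.*

*(b) $g_S\equiv0$ for $S\ne[q]$, and for all $x$,*
$$\mathbb E\|g(x)-\nabla F(x)\|^2\le9s^2k\,\min\Big\{1,\frac{F(x)-F_*}{3T}\Big\}.$$

*(c) The output satisfies $\mathbb E\|\hat x-x_*\|^2\ge T^3/2$.*

*Proof.* Set
$$\bar R=130T^{3/2},\quad\delta_1=\frac{s(p/2)^q}{28},\quad\delta_2=\frac{s\delta_1}{57TQk},\quad\delta_3=\frac{\delta_2^2}{3\bar RQ},\quad n=\Big\lceil\frac{6kN_\Sigma}{\delta_1^2}\Big\rceil .$$
The construction has levels $t=0,\dots,2T$.

**Step 1: labels and counting.** A *box* is a tuple $B=(B_1,\dots,B_q)$ with $B_j\subseteq[n]$ and $|B_j|\le N_j$. For any tuple of sets $B$, let $\mathcal M_t(B)$ be the set of tuples $(I_1,\dots,I_q)$ with $I_j\subseteq B_j$ and $|I_j|=t$. Call $B$ *$t$-rich* if $|\mathcal M_t(B)|\ge k^t$. The empty box is $0$-rich.

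A *level-$t$ label* is a pair $\ell=(B,i)$, where $B$ is a $t$-rich box and $i\in[n]^q$ has $i_j\notin B_j$ for all $j$. Fix an ordering of the labels. The *hull* of a set of labels is the componentwise union of their sets $B_j\cup\{i_j\}$.

For a level-$t$ label, let $\zeta_\ell^\circ$ be $2k^{(t+1)/2}$ times the uniform probability vector on
$$\big\{(I_1\cup\{i_1\},\dots,I_q\cup\{i_q\}):I\in\mathcal M_t(B)\big\}.$$
Richness gives $\|\zeta_\ell^\circ\|^2\le4k$. Labels with the same box and different $i$ have disjoint supports. Let $e_\ell^\circ$ be orthonormal vectors, one for each label.

There are at most $(n+1)^{N_\Sigma+q}$ labels per level. The Johnson–Lindenstrauss lemma (1984) maps $K$ vectors of norm at most $2\sqrt k$ into dimension $O(k^2\delta_3^{-2}\log 2K)$, changing all inner products and squared norms by at most $\delta_3$. Apply it to each of the two families to obtain $e_\ell,\zeta_\ell\in\mathbb R^D$, with $D$ polynomial. In $E_t=\mathbb R\oplus\mathbb R^D\oplus\mathbb R^D$, define
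$$u=(1,0,0),\qquad v_\ell=(1,se_\ell,s\zeta_\ell).$$
Then $\|v_\ell-u\|^2\le6s^2k$. For a pair $(B,i)$ with some $i_j\in B_j$, put $v_{(B,i)}=0$.

*Counting claim. Let $\mathcal J$ be a set of at most $Q$ level-$t$ labels. If some $y=\sum_{\ell\in\mathcal J}\alpha_\ell v_\ell$ satisfies $\langle u,y\rangle>\|y\|/2$, then the hull of $\mathcal J$ is $(t+1)$-rich.*

The hypothesis makes $\mathcal J$ nonempty. If $k=1$, any one label has $|B_j\cup\{i_j\}|\ge t+1$ for all $j$, which proves the claim.

If $s=1$, suppose the hull is not $(t+1)$-rich, and let $\bar\alpha=\sum_\ell\alpha_\ell=\langle u,y\rangle$. The vector $\sum_\ell\alpha_\ell\zeta_\ell^\circ$ has fewer than $k^{t+1}$ nonzero coordinates, and they sum to $2k^{(t+1)/2}\bar\alpha$. By Cauchy–Schwarz, its squared norm is at least $4\bar\alpha^2$. Since $Q\delta_3\le1/2$,
$$\|y\|^2\ge\bar\alpha^2+(1-Q\delta_3)\|\alpha\|^2+\big(4\bar\alpha^2-Q\delta_3\|\alpha\|^2\big)\ge5\bar\alpha^2 .$$
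This contradicts $\bar\alpha>\|y\|/2$.

**Step 2: the objective.** Let $E=\bigoplus_tE_t$, and take $d$ from Lemma 3 with $\theta=\delta_2/\bar R$. For an isometry $U:E\to\mathbb R^d$, write $U^\top x=y=(y_0,\dots,y_{2T})$ and define
$$\phi_t=\tfrac12\sqrt{1+\|y_t\|^2}-\langle u,y_t\rangle-2t,\qquad\phi_\infty=2\sqrt{1+\|x\|^2}-63T^{3/2}.$$
With $\mu_0=1/(384T^2)$, set
$$F(x)=\max_{w}\Big\{\langle w,\phi\rangle-\tfrac12\|w\|^2\Big\}+\frac{\mu_0}{2}\|x\|^2 ,$$
where $w$ ranges over probability vectors on $\{0,\dots,2T,\infty\}$.

The first term is convex and lies in $[\max\phi-\frac12,\max\phi]$. Its maximizer $w$ is the projection of $\phi$ onto the simplex. Hence $w$ is $1$-Lipschitz in $\phi$, and $w_t>0$ implies $\phi_t>\max\phi-1$. We have
$$\nabla F(x)=\mu_0x+w_\infty\nabla\phi_\infty(x)+U\bigoplus_t w_t\Big(\frac{y_t}{2\sqrt{1+\|y_t\|^2}}-u\Big).\tag{4}$$
The Jacobian of $\phi$ has squared operator norm at most $\frac94+4$, and each coordinate of $\phi$ is $2$-smooth. So $F$ has smoothness at most $\frac{25}4+2+\mu_0\le10$.

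Comparing $\phi_t$ with $\phi_{t-1}$ and with $\phi_\infty$ gives two properties:

- **(P1)** If $t\ge1$, $w_t>0$ and $y_t=0$, then $\langle u,y_{t-1}\rangle>\|y_{t-1}\|/2$. This holds whatever the value of $\phi_\infty$.
- **(P2)** If $\|x\|>\bar R$, then $w_\infty=1$, so the last term of (4) vanishes.

The point $U(16Tu,\dots,16Tu)$ has squared norm at most $768T^3$, and all coordinates of $\phi$ there are at most $-7T$. Thus $F_*\le-6T$. If $\|x\|>32T^{3/2}$, then $\phi_\infty\ge1$ and $F(x)>0$. So $\|x_*\|\le32T^{3/2}$.

Some level of $y^*=U^\top x_*$ therefore has $\|y_t^*\|\le23T$. This gives $F_*\ge-\frac12\|y^*_t\|-4T-\frac12\ge-16T$. Since $F(0)\le\frac12$, part (a) follows.

For all $x$ and $t$ we have $F(x)\ge-\|y_t\|-2t$. In particular, $\|y_t^*\|\ge2T$ at every level. Call $x$ *shallow* if $\|y_t\|\le1$ for all $t\ge T$. Every shallow point satisfies
$$F(x)-F_*\ge3T,\qquad\|x-x_*\|^2\ge(T+1)(2T-1)^2\ge T^3.\tag{5}$$

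**Step 3: the estimator.** Given $x$, let $\mathcal J_t$ be the set of level-$t$ labels with $|\langle(0,e_\ell,0),y_t\rangle|>3\delta_2$. Let $\hat y_t$ be the projection of $y_t$ onto $\operatorname{span}\{v_\ell:\ell\in\mathcal J_t\}$. Let $\hat w$ be the weights computed from $\hat y$, keeping $\phi_\infty(x)$ unchanged.

For each level with $\hat w_t>0$, define $B^t$ as follows:

- if $t=0$, it is the empty box;
- if $t\ge1$ and $\mathcal J_t\neq\emptyset$, it is the box of the first label of $\mathcal J_t$;
- otherwise, it is the hull of $\mathcal J_{t-1}$.

Call $x$ *regular* if it is shallow, $\|x\|\le\bar R$, $\|y-\hat y\|\le\delta_1$, and every such $B^t$ is a $t$-rich box. For regular $x$, set
$$\tilde g(x;i)=\mu_0x+\hat w_\infty\nabla\phi_\infty(x)+U\bigoplus_t\hat w_t\Big(\frac{\hat y_t}{2\sqrt{1+\|\hat y_t\|^2}}-v_{(B^t,i)}\Big).\tag{6}$$
For all other $x$, set $\tilde g(x;i)=\nabla F(x)$. Finally, let $h=\tilde g-\nabla F$ and $g=\nabla F+\mathsf Ch$. By Lemma 2, $g$ is unbiased and $g_S\equiv0$ for $S\neq[q]$.

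Fix a regular $x$. Replacing $y$ by $\hat y$ in (4) changes it by at most $(\frac52\cdot\frac32+\frac12)\delta_1\le5\delta_1$. Up to a deterministic vector of that norm, $h$ equals $-U\bigoplus_t\hat w_t(v_{(B^t,i)}-u)$.

For each $t$, the probability that $(B^t,i)$ is not a label is at most $N_\Sigma/n\le\delta_1^2$, and in that case $\|v_{(B^t,i)}-u\|=1$. For distinct labels with box $B^t$, the vectors $v_\ell-u$ have inner products at most $2\delta_3$. Since $\sum_t\hat w_t\le1$, it follows that
$$\|h\|_{L^2}\le s\sqrt{6k}+6\delta_1,\qquad\|\mathsf E_jh\|_{L^2}\le6\delta_1+\sqrt{6k/n+2\delta_3}\le8\delta_1 .$$
Lemma 2 gives $\|\mathsf Ch\|_{L^2}\le s\sqrt{6k}+s/2\le3s\sqrt k$. There is no noise at points that are not regular. Together with (5), this proves (b).

**Step 4: the algorithm stays shallow.** Draw $U$ uniformly. Fix the algorithm's randomness and a sample in which all $\beta_j$ vanish, so that all answers are given by $\tilde g$.

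By (4) and (6), the $r$th answer has the form $c_rx^r+Uv^r$. Here $c_r$ and $v^r$ are determined by $\|x^r\|$, $U^\top x^r$ and the chosen sample values. Treat the output as $x^{Q+1}$, and suppose the event of Lemma 3 holds.

Call a label *sampled* if its hull contains only sampled indices. By (3), no label of level $t\ge T$ is sampled. We prove by induction on $r$ that
$$V_r\subseteq\bigoplus_t\operatorname{span}\{v_\ell:\ell\in\mathcal K_t\},$$
where each $\mathcal K_t$ is a set of at most $r$ sampled labels. This is trivial for $r=0$.

Consider the next point $x$. If $\|x\|>\bar R$, then (P2) shows that the answer adds nothing to $V_r$. Otherwise, each $y_t$ is within $\delta_2$ of some $\sum_{\ell\in\mathcal K_t}\alpha_\ell v_\ell$. In particular, $x$ is shallow.

This combination has norm at most $2\bar R$ and at least $s\|\alpha\|/\sqrt2$. Hence $s\|\alpha\|_1\le3\bar RQ$. Setting $\alpha_\ell=0$ outside $\mathcal K_t$, every level-$t$ label satisfies
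$$\big|\langle(0,e_\ell,0),y_t\rangle-s\alpha_\ell\big|\le\delta_3s\|\alpha\|_1+2\delta_2\le3\delta_2 .$$
Therefore $\mathcal J_t\subseteq\mathcal K_t$, and $|\alpha_\ell|\le6\delta_2/s$ outside $\mathcal J_t$. Since $\|v_\ell\|\le3\sqrt k$,
$$\|y_t-\hat y_t\|\le\delta_2+18Q\sqrt k\,\delta_2/s\le\delta_1/(3T).$$
Summing over levels gives $\|y-\hat y\|\le\delta_1$.

Every $B^t$ contains only sampled indices, so it is a box. In the first two cases of its definition, it is $t$-rich by construction. In the third case $\hat y_t=0$, so (P1) gives $\langle u,\hat y_{t-1}\rangle>\|\hat y_{t-1}\|/2$. The counting claim then shows that $B^t$ is $t$-rich.

Thus $x$ is regular. Formula (6) adds at most one sampled label per level, which completes the induction.

The output is consequently shallow or has norm above $\bar R$. In both cases $\|\hat x-x_*\|^2\ge T^3$. The two events we assumed hold together with probability at least $1/2$, so some fixed $U$ satisfies (c). ∎

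### A.3 Lower Bounds (Theorems 1–3)

Fix $S$ and apply Lemma 4 to the sources in $S$, with $g$ ignoring the others. Rescale to $\lambda\varrho^2F(x/\varrho)$ and $\lambda\varrho\,g(x/\varrho)$. The resulting instance has the following bounds.

| Quantity | Bound |
|---|---|
| Smoothness | $10\lambda$ |
| Strong convexity | $\lambda/(384T^2)$ |
| Norm of the minimizer | $32\varrho T^{3/2}$ |
| Initial gap | $17\lambda\varrho^2T$ |
| Variance of $g_S$ (zero at $x_*$) | $9s^2k\lambda^2\varrho^2$ |
| ER constant of $g_S$ | $3s^2k\lambda/(2T)$ |

By (c) and strong convexity, the error is at least $\lambda\varrho^2T/1536$. If $T\le N_{\min}$, then $\binom{N_j}t\le(eN_j/T)^t$ for $t\ge T$. So (3) holds with
$$s=1,\qquad k=6^{|S|}N_S/T^{|S|}.\tag{7}$$
It suffices to prove the lower bound for each term of a rate separately.

*Theorem 1(ii).* Use (7) with $T=\lfloor\sqrt{\kappa/3840}\rfloor$ and $\lambda=384T^2\mu$. Take the largest $\varrho$ allowed by $\Delta$ and $\sigma_S$. Then
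$$\lambda\varrho^2T=\min\Big\{\frac\Delta{17},\frac{\sigma_S^2T}{9k\lambda}\Big\}\ge c\min\Big\{\Delta,\frac{\kappa^{(|S|-1)/2}\sigma_S^2}{\mu N_S}\Big\}.$$

*Theorem 3(ii).* Use the same $T,\lambda,k$, and set $17\lambda\varrho^2T=\Delta$. The ER constant is $576kT\mu$, which is of order $\mu N_S\kappa^{-(|S|-1)/2}$. If $\Gamma_1$ is large enough, this is at most $\mathcal L_S$ for some $S$.

*Theorem 2.* Take $\lambda=L/10$ and $\varrho=c_0R/T^{3/2}$ for a small constant $c_0$. The error is then at least $cLR^2/T^2$.

For the term $N_{\min}^{-2}$, take $S=[q]$, $T=N_{\min}+1$ and $k=1$. The left side of (3) is zero, and a small enough $s$ meets the variance bound.

For a set $S$ with $\sigma_S>0$, let $r_S=\sigma_S^2/(L^2R^2N_S)$ and $T=\lceil r_S^{-1/(|S|+3)}\rceil$. If $T>N_{\min}$, its term is dominated by $N_{\min}^{-2}$. Otherwise use (7). The variance is at most $Cc_0^2L^2R^2N_ST^{-|S|-3}\le\sigma_S^2$, and $T^{-2}\ge\frac14\min\{1,r_S^{2/(|S|+3)}\}$. ∎

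**Remark 4 (surely bounded noise).** For the instances using (7), replace subsets by multisets in $\mathcal M_t$, and let every $i$ form a label with every $t$-rich box. The count becomes $\binom{N_j+t-1}{t}\le(2eN_j/T)^t$, so (7) still suffices.

In Step 3, the indices $i_j\in B^t_j$ now contribute at most $\sqrt{6k}\,N_\Sigma/n\le\delta_1$ to $\mathsf E_jh$. Both estimates there then hold in $L^\infty$, and the rest of the proof is unchanged. Thus every term except $LR^2/N_{\min}^2$ is necessary even when the noise has norm at most $\sigma_S$ surely.

### A.4 Upper Bounds (Lemma 1 and Theorems 1–3)

Smoothness and $\|\nabla F(x)\|^2\le2L(F(x)-F_*)$ give, for all $x,y$,
$$F(y)-F_*\le2(F(x)-F_*)+L\|y-x\|^2.\tag{8}$$

*Proof of Lemma 1.* Let $\Phi_t=A_t(F(x_t)-F_*)+\frac12\|z_t-x_*\|^2$ and $e_t=\hat g_t-\nabla F(y_t)$. Smoothness, convexity and $La_t^2\le A_{t+1}$ give
$$A_{t+1}(F(x_{t+1})-F_*)\le A_t(F(x_t)-F_*)+a_t\langle\nabla F(y_t),z_{t+1}-x_*\rangle+\tfrac12\|z_{t+1}-z_t\|^2 .$$
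Substituting the update for $z$ yields
$$\Phi_{t+1}\le\Phi_t-a_t\langle e_t,z_{t+1}-x_*\rangle,\tag{9}$$
and hence $\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+a_t^2\mathbb E\|e_t\|^2$.

Let $\bar\Phi=\max_{t\le T}\mathbb E\Phi_t$. Each $x_t$ is a fixed convex combination of $z_0,\dots,z_t$, so $\mathbb E\|z_t-x_t\|^2\le8\bar\Phi$. For $t\ge1$ we have $A_{t+1}\le3A_t$, and (8) gives $\mathbb EF(y_t)-F_*\le14\bar\Phi/A_{t+1}$. For $t=0$ this follows directly from smoothness. Therefore
$$\bar\Phi\le\Phi_0+v\sum_{t<T}a_t^2+\frac{14\lambda T}{L}\bar\Phi .$$
Absorb the last term, use $\sum_{t<T}a_t^2\le TA_T/(2L)$, and divide by $A_T$. ∎

*Theorem 2.* If $\mathcal E_{\rm cvx}=LR^2$, output $0$. Otherwise let $T=\lfloor\sqrt{LR^2/\mathcal E_{\rm cvx}}\rfloor$. Then $1\le T\le N_{\min}$ and $r_S\le T^{-|S|-3}$ for all $S$. By (2), blocks with sides $\lfloor N_j/T\rfloor$ have variance at most $CL^2R^2/T^3$. Lemma 1 gives error $CLR^2/T^2$. ∎

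**Restart schedule.** Run stages $r=J,J-1,\dots,1$ in that order. Give stage $r$ a fresh share $\pi_r=\frac1{2J}+2^{-r-1}$ of every source. Suppose a stage with share $\pi$ turns a gap $\delta$ into an expected gap of at most
$$2^{-q-1}\delta+\pi^{-q}\mathcal E.\tag{10}$$
Then the final error is at most
$$2^{-J}\Delta+\sum_{r\ge1}2^{-(q+1)(r-1)}2^{q(r+1)}\mathcal E\le2^{-J}\Delta+2^{2q+1}\mathcal E .$$

*Theorem 1(i).* Each stage runs $T=\lceil2^{q/2+2}\sqrt\kappa\rceil$ steps on blocks with sides $\lfloor\pi N_j/T\rfloor\ge\pi N_j/(2T)$. By Lemma 1 and (2), its expected gap is at most $8\kappa\delta/T^2+C\pi^{-q}\mathcal E_{\rm sc}$. This has the form (10). ∎

*Theorem 3(i).* A stage starts at $\tilde x$ with gap $\delta$. It spends half of its share on one block at $\tilde x$, obtaining $\nabla F(\tilde x)+e$. The other half forms $T=\lceil C_1\sqrt\kappa\rceil$ blocks.

Let $\lambda_0$ and $\lambda_1$ be the ER constants of the large block and of each small block. Applying (2) to increments and using $\pi\ge1/(2J)$ gives
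$$\frac{\lambda_0}\mu\le C\Gamma_J,\qquad\frac{T\lambda_1}L\le C\,C_1^{q+1}\Gamma_J,\qquad\mathbb E\|e\|^2\le4\lambda_0\delta+C\pi^{-q}\nu^2 .$$

Condition on $e$ and let $\tilde F=F+\langle e,\cdot\rangle$. Young's inequality and strong convexity give
$$F(x)-F_*\le2(\tilde F(x)-\tilde F_*)+2\|e\|^2/\mu,$$
and the same bound with $F$ and $\tilde F$ exchanged.

Run accelerated SGD with the estimates $\nabla F(\tilde x)+e+\hat g(y)-\hat g(\tilde x)$, where $\hat g$ is the next small block. They are unbiased for $\nabla\tilde F(y)$, with variance at most
$$4\lambda_1(F(y)-F_*+\delta)\le8\lambda_1(\tilde F(y)-\tilde F_*)+4\lambda_1(\delta+2\|e\|^2/\mu).$$
When $224\lambda_1T\le L$, Lemma 1 for $\tilde F$ bounds the new expected gap in $F$ by
$$\Big(\frac{32\kappa}{T^2}+\frac{16T\lambda_1}L\Big)\Big(\delta+\frac{\mathbb E\|e\|^2}\mu\Big)+\frac{2\,\mathbb E\|e\|^2}\mu .$$
Choose $C_1$ large, and then the bound $c$ on $\Gamma_J$ small. This gives (10) with $\mathcal E=C\nu^2/\mu$. ∎

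### A.5 When Reuse Helps (Theorem 4)

*(i)* Let $T=\min\{\lfloor N_{\min}/2\rfloor,\lfloor\sqrt{LR/\nu}\rfloor\}$. If $T=0$, output $0$. Otherwise split each source into $2T$ equal groups of size at least $N_j/(4T)$, numbered from zero.

For each shift $\gamma\in\{0\}\times\{0,\dots,T-1\}^{q-1}$, run $T$ steps of accelerated SGD. At step $t$, use the block with group numbers $(t+\gamma_1,\dots,t+\gamma_q)$. Output the average of these $T^{q-1}$ runs. Within each run, every block is independent of its query point.

Write $F(x)-F_*=|x-x_*|^2$ for a Euclidean seminorm $|\cdot|$. The iteration is affine, so the output is the noiseless iterate plus
$$T^{1-q}\sum_{t,\gamma}W_te_{t,\gamma},$$
where $e_{t,\gamma}$ is the block noise and each $W_t$ is a fixed matrix. Applying (9) to a run started at $x_*$ with a single error $e$ at step $t$ shows that $|W_te|^2\le a_t^2\|e\|^2/A_T\le\|e\|^2/L$.

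Fix $S$ and consider the $g_S$ parts of two terms whose group numbers differ at some $j\in S$. The later of the two groups influences neither the other term nor the query point of its own term. Averaging over that group shows that the two parts are uncorrelated.

The $T^q$ blocks are distinct, and each agrees on $S$ with at most $(2T)^{q-|S|}$ of them. The $g_S$ part of the output therefore has mean square at most
$$T^{2-2q}\cdot T^q(2T)^{q-|S|}\cdot\frac{(4T)^{|S|}\sigma_S^2}{LN_S}\le\frac{CT^2\sigma_S^2}{LN_S}.$$
The error is at most $C(LR^2/T^2+T^2\nu^2/L)$, which proves (i).

*(ii)* We use the localization scheme of Feldman et al. (2020). Fix $\lambda>0$, and set $K=\lceil\log_2(2+L/\lambda)\rceil$ and $\lambda_r=2^{(q+1)r}\lambda$. For $r=1,\dots,K$, take a fresh block with share $\frac1{2K}+2^{-r-1}$ of each source. If $N_{\min}\ge2K$, its variance is at most $2^{q(r+2)}\nu^2$.

Let $x_r$ be within $\nu/\lambda_r$ of the minimizer of the block's average loss plus $\frac{\lambda_r}2\|x-x_{r-1}\|^2$. Since the noise is bounded, the projected subgradient method finds such a point with a number of queries independent of $d$.

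Let $\bar x_r$ minimize $F+\frac{\lambda_r}2\|\cdot-x_{r-1}\|^2$. This point is independent of the block, and the block noise at $\bar x_r$ is a subgradient there of the regularized empirical loss. Strong convexity gives
$$\mathbb E\|x_r-\bar x_r\|^2\le C2^{qr}\nu^2/\lambda_r^2 .$$
By optimality,
$$F(\bar x_1)\le F_*+\tfrac{\lambda_1}2\|x_0-x_*\|^2,\qquad F(\bar x_{r+1})\le F(\bar x_r)+\tfrac{\lambda_{r+1}}2\|x_r-\bar x_r\|^2 .$$
Sum these inequalities, and apply (8) with $\lambda_K\ge L$, to get
$$\mathbb EF(x_K)-F_*\le C\big(\lambda\|x_0-x_*\|^2+\nu^2/\lambda\big).$$
Under Assumption 1, take $\lambda=\nu/R$. Under Assumption 2, take $\lambda=c\mu$. The scheme run on a share $\pi$ then satisfies (10) with $\mathcal E=C\nu^2/\mu$, and the restart schedule applies.

*(iii)* Fix $S$ and use only the sources in $S$. Let $F(x)=\frac\lambda2x^2-\vartheta x$, where $\vartheta=\pm\vartheta_0$ has a uniform sign and $\vartheta_0\le\sigma_S/(4\sqrt{N_S})$. Let $g=F'+\mathsf Ch$, where $h$ is a table of independent $\mathcal N(0,\sigma_S^2/4)$ entries.

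By Lemma 2 and the law of large numbers, the table defines an instance satisfying Assumption 3 with probability tending to one as $n\to\infty$. The noise does not depend on $x$, so Assumption 4 then holds with $\mathcal L_S=0$.

When all sampled $\beta_j$ vanish, the algorithm learns at most $N_S$ independent $\mathcal N(-\vartheta,\sigma_S^2/4)$ values. The two signs are at Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the output fails to have the sign of $\vartheta$ with probability at least $1/4$, and its gap is then at least $\vartheta_0^2/(2\lambda)$. Hence some admissible instance has error at least $c\vartheta_0^2/\lambda$.

For Assumption 1, take $\lambda=\vartheta_0/R$ and the largest permitted $\vartheta_0\le LR$. For Assumption 2, take $\lambda=\mu$ and the largest permitted $\vartheta_0\le\sqrt{2\mu\Delta}$. ∎
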